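# A Kraft-Type Inequality for Conditional Peak-Age Tail Guarantees in Multi-Source Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which peak age of information (PAoI) tails can be guaranteed to $n$ periodic sources that have single-packet queues and share a link with i.i.d. light-tailed transmission times. A guarantee here bounds the tail of every peak conditionally on the past. We attach to each distribution a convex function, its rate profile, and prove that under any causal scheduler the profiles of the targets sum to at most the profile of the transmission time. For targets with log-concave tails, this inequality is also nearly sufficient. For any fixed $\eta>0$, one explicit scheduler meets all violation probabilities $\epsilon\le e^{-\eta}$ at once, after each threshold is multiplied by $1+\eta$ and increased by one sampling period, $\eta\ln(1/\epsilon)$, and a term polylogarithmic in $n$. We then derive a one-pass admission test for single-threshold requirements, assuming many sources, a short sampling period, and a mild tail condition on the transmission time. For two groups, the test is exact apart from boundary cases. For $G$ groups, it can admit almost $G$ times as many sources as any cyclic schedule.

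## I. Introduction

Age of information measures how stale a monitor's knowledge of a remote process is [1], [2]. Control and safety applications depend on its rare large values, so their requirements are often stated as violation probabilities for the peak age of information (PAoI) [3]. When several sources share a link, improving the tail of one source costs the others.

Much of the work on this trade-off analyzes a chosen scheduler. Lin, Huang, and Hsu [5] bounded the violation probability of generalized round robin. Lin, Lu, Hsu, and Huang [4], whose paper is our starting point, derived Chernoff bounds for weighted random scheduling and tuned the weights to heterogeneous requirements. They also pointed out how little is known about the effect of scheduling on age statistics. Other results treat the tail exponent of the largest age over erasure channels [6], a fixed division of the resource [7], and tolerated violation rates in slotted systems [8]. Recent work considers persistent violations [9]. To our knowledge, there is no description of the tails that all causal schedulers can jointly provide.

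We give such a description for guarantees that hold conditionally on the past. For a nonnegative random variable $X$, let
$$R_X(\sigma)=\sup_{\theta>0}\frac{(\theta-\sigma)^+}{\ln \mathbb E e^{\theta X}} .$$
Let $V$ be the transmission time, and let $Y_i$ have the target distribution of source $i$. The criterion is
$$\sum_{i=1}^n R_{Y_i}(\sigma)\le R_V(\sigma)\qquad\text{for all }\sigma\ge0. \tag{1}$$
Our contributions are as follows.

- Inequality (1) is necessary for every $n$, every sampling period, and all targets (Theorem 1).
- For log-concave targets, (1) is sufficient up to the slack stated in the abstract (Theorem 2). The targets may all differ, and one policy covers both constant and arbitrarily small violation probabilities.
- For single thresholds in the many-source, short-period regime, we obtain an admission test under a mild tail condition (Theorem 3). Apart from boundary cases, it is exact for two groups. It is also exact for the unconditional criterion of [4] when only one group requires exponential decay.

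Several earlier ideas enter. For constant $V$ and $Y_i$, (1) is the density condition of pinwheel scheduling [10], [11], which is nearly sufficient when all periods are large [12]. The closest stochastic result is the optimality of largest-weighted-delay-first scheduling, due to Stolyar and Ramanan [13]. It concerns one asymptotic delay exponent per flow, whereas we control whole distributions in a finite system. Our converse is a long-block argument in the spirit of [13] and of McMillan's proof of the Kraft inequality [15]. Ordering service by the protection it needs follows the idea of priority encoding [14].

## II. System Model and Problem Formulation

Section II-A describes the network, and Section II-B defines the guarantee.

### A. Network Model

We use the model of [4]. Each of $n$ sources generates a packet at times $0,b,2b,\ldots$, and a new packet replaces any waiting packet of the same source. We allow $b=0$, meaning that a fresh packet is always available.

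A base station (BS) sends one packet at a time, without interruption. Successive transmission times $V_1,V_2,\ldots$ are i.i.d. copies of $V>0$. Write $\Lambda_X(\theta)=\ln\mathbb Ee^{\theta X}$ and $\Lambda=\Lambda_V$. We assume
$$\bar\theta:=\sup\{\theta:\Lambda(\theta)<\infty\}>0 .$$
A policy chooses what to send and when, using only the past. It may randomize and idle, and it must update every source infinitely often.

### B. Peak Age of Information and Problem Formulation

The $k$-th update of source $i$ is generated at $S_i(k)$, starts transmission at $U_i(k)$, and is delivered at $D_i(k)$. Set $S_i(0)=U_i(0)=0$. The PAoI is $A_i(k)=D_i(k)-S_i(k-1)$, and
$$U_i(k)-U_i(k-1)\le A_i(k)\le b+D_i(k)-U_i(k-1). \tag{2}$$
Let $\mathcal F_i(k)$ be the history of the whole system at time $U_i(k)$. It includes the random choices made so far, but not the duration of the transmission that is starting.

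**Definition 1 (Tail guarantee).** A *target* is a nondecreasing function $Q:[0,\infty)\to[b,\infty)$ that is not identically zero. A policy *meets* the targets $Q_1,\ldots,Q_n$ if, almost surely,
$$\Pr\big(A_i(k)>Q_i(z)\mid\mathcal F_i(k-1)\big)\le e^{-z}\qquad\text{for all } i,\ k\ge2,\ z\ge0. \tag{3}$$
A target is *log-concave* if $Q$ is continuous and concave.

Thus $Q_i(\ln(1/\epsilon))$ is the threshold allowed at violation probability $\epsilon$. The restriction $Q\ge b$ loses nothing, because $A_i(k)\ge b$ for $k\ge2$.

Let $Z$ be exponential with mean one, and put $Y_i=Q_i(Z)$. Then (3) says that each peak is conditionally stochastically dominated by $Y_i$. Concavity of $Q_i$ means that $\Pr(Y_i>y)$ is log-concave in $y$. Examples include constant, uniform, shifted exponential, and Erlang distributions.

Definition 1 asks for more than an unconditional bound at one threshold. Such a bound limits neither the size of a violating peak nor the clustering of violations. The short-period analysis in [4] has the stronger form, since it covers every threshold and uses only the randomness after $U_i(k-1)$.

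**Definition 2 (Rate profile).** The *rate profile* of $X$ is $R_X(\sigma)=\sup_{\theta>0}(\theta-\sigma)^+/\Lambda_X(\theta)$ for $\sigma\ge0$. A term with $\Lambda_X(\theta)=\infty$ counts as zero.

If $X$ has an exponential moment, then $R_X$ is convex, continuous, and nonincreasing, with $R_X(0)=1/\mathbb EX$. Informally, a renewal process with gaps $X$ sustains rate $R_X(\sigma)$ over a long time $t$, except with probability $e^{-\sigma t}$. We need the following half of this statement.

**Lemma 1.** If $v>R_V(\sigma)$ and $m=vt+O(1)$, then $\Pr(V_1+\cdots+V_m>t)\ge e^{-\sigma t-o(t)}$ as $t\to\infty$. If $\sigma=0$, this probability tends to one.

*Proof:* See Appendix A.

## III. Layered Scheduling Policy & PAoI Analysis

We state the necessary condition in Section III-A, define the policy in Section III-B, and analyze it in Section III-C.

### A. A Necessary Condition

**Theorem 1.** If a policy meets the targets $Q_1,\ldots,Q_n$, then (1) holds.

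More generally, suppose that functions $\lambda_i$ with values in $(0,\infty]$ satisfy $\mathbb E[e^{\theta A_i(k)}\mid\mathcal F_i(k-1)]\le e^{\lambda_i(\theta)}$ for all $\theta>0$ and $k\ge2$. Then (1) holds with $\lambda_i$ in place of $\Lambda_{Y_i}$.

*Proof:* See Appendix A.

At $\sigma=0$, (1) is the usual constraint on mean rates. Each $\sigma>0$ adds a constraint for one degree of slowdown of the link. This suggests that the shares of the sources should depend on the speed at which the link happens to run.

### B. Layered Scheduling Policy

Let the targets be log-concave and satisfy (1). Fix a small $\delta>0$ such that $1/\delta$ is an integer.

*Link parameters.* If $\bar\theta<\infty$, put $s_*=\theta_*=\bar\theta/(1+\delta)$. If $\bar\theta=\infty$, put $s_*=1/\delta$ and $\theta_*=1/\delta^2$, and replace each $Q_i(z)$ by $Q_i(z)+\delta z$. This replacement preserves (1).

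Let $\gamma=\delta\theta_*/\Lambda(\theta_*)$. Choose a geometric grid $\mathcal S=\{s_0,(1+\delta)s_0,\ldots,s_*\}$ with $R_V(0)-R_V(s_0)\le\gamma/4$.

*Source parameters.* Let $\mu_i=\mathbb EY_i$. Put $\alpha_i(s_0)=\mu_i$, and put $\alpha_i(s)=\Lambda_{Y_i}(s)/s\ge\mu_i$ for the other $s\in\mathcal S$. Let $\Gamma=(b+4n/\gamma)/\delta$. The numbers $W,\Delta\ge1$ are fixed in Lemma 2. Define $a_i(s)$ as the least integer power of $1+\delta$ that is at least
$$(1+3\delta)\min\{\alpha_i(s),\Gamma\}+W .$$
Then
$$a_i(s_0)\le a_i(s)\le(1+5\delta)\alpha_i(s)+2W. \tag{4}$$

Let $M=\delta^{-2}$ and $\zeta=\ln M$. For $l=1,\ldots,M$, put
$$z_l=-\ln\Big(1-\frac{l-1}{M}\Big),\qquad j_{i,l}=\Big\lceil\frac{Q_i(z_l)}{\delta\mu_i}\Big\rceil+2 .$$
The numbers $j_{i,l}$ describe the bulk of the target, and the numbers $a_i(s)$ describe its tail.

*Groups.* Sources with identical $(a_i(s))_s$ and $(j_{i,l})_l$ form a group. For a group $g$, omitting its index where possible, put
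$$K=\frac1M\sum_l j_l,\qquad J=j_M,\qquad \tau=\frac{a(s_0)}K .$$
Add fewer than $MK$ fictitious members so that the group has size $n'=hMK$ for an integer $h$. Set $B=hM$ and
$$f_g(\sigma)=n'\max_{s\in\mathcal S}\frac{(1-\sigma/s)^+}{a(s)} .$$

*The list.* Group $g$ owns $\lceil\Delta f_g(0)\rceil$ *entries*, each representing one transmission opportunity. Its $m$-th entry has *level* $\min\{\sigma:\Delta f_g(\sigma)\le m-1\}$. Hence exactly $\lceil\Delta f_g(\sigma)\rceil$ of its entries have level above $\sigma$. Sort the entries of all groups into one list, by decreasing level.

> **Layered scheduling algorithm.**
>
> *Across groups.* Work in *frames*. In each frame, send the entries in list order, starting a new one only while less than $\Delta'=(1+3\delta)\Delta$ time has elapsed. If the list is finished early, idle until $\Delta'$. Each frame restarts the list.
>
> *Within a group.* Work in *blocks* of whole frames. A block ends at the first frame boundary by which it has contained $B$ entries of the group and has lasted at least $\tau$. It is *slow* if it lasts more than $(1+7\delta)\tau$. Initially no member is booked. In block $q$:
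>
> 1. Select $B$ members. Take those booked for block $q$, and then unbooked members, least recently served first. Give them the group's first $B$ entries.
> 2. At the end of the block, if it was slow, cancel all of the group's outstanding bookings.
> 3. Then split the $B$ selected members uniformly at random into $M$ *lanes* of size $h$. Book lane $l$ for block $q+j_l$.
>
> For a surplus entry, or an entry given to a fictitious member, the BS idles for an independent time distributed as $V$.

The random bookings reproduce the bulk of the target. Cancellation moves the group toward round robin when the link is slow, which protects the tail.

### C. PAoI Analysis

The first lemma shows that (1) makes every prefix of the list short enough.

**Lemma 2.** Every group has $1/\delta\le K\le1/\delta+3$ and $J\le J_*:=e\zeta/\delta+3$. For every $W\ge1$, the number of groups is at most
$$G_0=\min\{\text{number of distinct targets},\ C_0\ln^{|\mathcal S|}(n+2)\}.$$
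If $\Delta=C_1G_0$ and $W=C_2\Delta$ with $C_1,C_2$ large enough, then
$$\sum_g\lceil\Delta f_g(\sigma)\rceil\le\Delta\big(R_V(\sigma)+\gamma\big)\qquad\text{for all }\sigma\ge0. \tag{5}$$
The constants depend only on $\delta$ and the law of $V$.

*Proof:* See Appendix B.

Frames are i.i.d. and independent of the lane choices. The same is therefore true of the block durations of each group.

**Lemma 3.** Let $C_1$ be large enough. For every group and every $s\in\mathcal S$, the duration $H$ of a block satisfies
$$\mathbb E\exp\Big\{\frac{sH}{1+5\delta}\Big\}\le\exp\Big\{s\Big(\frac{a(s)}K+3\Delta\Big)\Big\}. \tag{6}$$
The same bound holds for the remaining duration of a block, conditionally on the history at the start of any transmission in it.

*Proof:* See Appendix C.

The next lemma shows that a source which waits through many slow blocks waits through correspondingly few others.

**Lemma 4.** Step 1 is always possible, and no real source is served while its queue is empty.

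Suppose that a source is served in block $q$ and next in block $q+m+1$. Then $m<J$. Moreover, there are integers $w,\nu\ge0$ with
$$\nu+w(K-2)/J\le K \tag{7}$$
such that blocks $q,\ldots,q+m+1$ consist of $w$ blocks that are not slow and at most $\nu+3$ further blocks. The same holds for the wait until a source's first service, with block $q=0$ empty.

*Proof:* See Appendix D.

These lemmas give the main result.

**Theorem 2.** For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$ and the law of $V$, with the following property. Let $n$ and $b$ be arbitrary. Let $Q_1,\ldots,Q_n$ be log-concave targets that satisfy (1), and suppose that $G$ of them are distinct. Put $G_n=\min\{G,\ln^C(n+2)\}$. Then the layered policy, with suitable parameters, satisfies
$$\Pr\Big(A_i(k)>b+(1+\eta)Q_i(z)+\eta z+CG_n\ \Big|\ \mathcal F_i(k-1)\Big)\le e^{-z} \tag{8}$$
for all $i$, $k\ge2$, and $z\ge\eta$. For $z\ge C$, the bound also holds for $k=1$. If $\bar\theta<\infty$, the term $\eta z$ can be omitted.

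*Proof:* See Appendix E.

By Theorem 1, the layered policy achieves (8) whenever any causal policy meets the same log-concave targets. In the scaling of [4], thresholds grow linearly in $n$, so $CG_n$ is negligible. The term $b$ is negligible when the sampling period is short. For longer periods, $b\le Q_i(z)$, so this term raises the factor $1+\eta$ to at most $2+\eta$.

Some condition on the shape of the targets is unavoidable. A target with no exponential moment has $R_Y\equiv0$, however demanding it is at moderate $z$.

## IV. Scheduling Design for Single-Threshold Requirements

We now turn to the design problem of [4], in which each source specifies one threshold and one violation probability. In this section $n$ is a scale parameter, $b=o(n)$, and
$$\theta/\Lambda(\theta)\to0\quad\text{as }\theta\uparrow\bar\theta. \tag{9}$$
Condition (9) holds for exponential, gamma, and geometric transmission times.

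There is a fixed number $G$ of groups, and group $g$ has $n_g=\lfloor\rho_gn\rfloor$ sources, where $\rho_g>0$. For all large $n$, these sources require
$$\Pr\big(A_i(k)>nx_g\mid\mathcal F_i(k-1)\big)\le e^{-nE_g}\qquad\text{for all }k\ge1. \tag{10}$$
If $E_g=0$, the right side is replaced by some sequence tending to zero. Put $r_g=\rho_g/x_g$ and $\sigma_g=E_g/x_g$.

> **Admission test.** Order the groups so that $\sigma_1\ge\cdots\ge\sigma_G$, and let $\ell_0\equiv0$. For $g=1,\ldots,G$, compute $v_g=\ell_{g-1}(\sigma_g)+r_g$.
>
> - If $v_g>R_V(\sigma_g)$, *reject*. If equality holds, stop without a verdict.
> - Otherwise let $\theta_g$ be the largest root of $\theta-\sigma_g=v_g\Lambda(\theta)$, and put $\ell_g(\sigma)=(\theta_g-\sigma)/\Lambda(\theta_g)$.
>
> *Accept* if all $G$ steps are completed.

Each $\ell_g$ is a tangent to $R_V$. The test steps up from the previous tangent by $r_g$ at $\sigma_g$, and draws the next tangent from that point.

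**Theorem 3.** Under the assumptions of this section, the following hold.

(a) If the test accepts, the layered policy achieves (10).

(b) If the test rejects, then for large $n$ no policy satisfies (10) through a Chernoff bound. That is, there are no $s_g>0$ such that $\mathbb E[e^{s_gA_i(k)}\mid\mathcal F_i(k-1)]\le e^{n(s_gx_g-E_g)}$ for all $g$, all $i$ in group $g$, and all $k\ge2$.

(c) If $G=2$, $E_1>0$, and the test rejects, then no policy achieves (10).

(d) If $E_1>0=E_2=\cdots=E_G$ and the test rejects, then no policy achieves (10), even with the conditioning removed.

*Proof:* See Appendix F.

Call a policy *oblivious* if the possibly random order in which it updates the sources is independent of the transmission times. Cyclic schedules are oblivious. So is weighted random scheduling when the queues are never empty.

**Corollary 1.** An oblivious policy that achieves (10), even with the conditioning removed, must satisfy
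$$\sum_g r_g/R_V(\sigma_g)\le1. \tag{11}$$
For every $V$ satisfying (9), the test accepts instances in which this sum is arbitrarily close to $G$.

*Proof:* See Appendix G.

## V. Numerical Results

Let $V$ be exponential with mean one. Take a critical group with $\sigma_1=0.8$, for which $R_V(\sigma_1)\approx0.05007$, and a second group with $E_2=0$. By Theorem 3(a) and (d), the supremum of admissible $r_2$ over all policies is $1-\ell_1(0)$, with or without conditioning. The table evaluates this formula and (11).

| $r_1$ | 0.02 | 0.03 | 0.04 | 0.05 |
|---|---|---|---|---|
| Supremum of $r_2$, all policies | 0.90 | 0.85 | 0.79 | 0.69 |
| Upper bound on $r_2$, oblivious policies | 0.60 | 0.40 | 0.20 | 0.0014 |

An oblivious policy must always give the critical group the share that it needs during a slowdown. The layered policy gives it that share only when a slowdown occurs.

## VI. Conclusion

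One family of inequalities is necessary for conditional PAoI tail guarantees, and for log-concave targets it is sufficient up to the slack in (8). It also leads to an admission test for single thresholds with short sampling periods.

Three questions remain. For sampling periods comparable to the thresholds, our approximation factor is about two. For single thresholds, the unrestricted converse covers only the cases in Theorem 3(c) and (d). Finally, the constant in Theorem 2 is large, and we have not tried to optimize it.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates *et al.*, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

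[4] K.-Y. Lin, W.-L. Lu, Y.-P. Hsu, and Y.-C. Huang, "Randomized scheduling for PAoI violation guarantees in periodic multi-source systems," arXiv:2501.17412.

[5] K.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, "Scheduling for periodic multi-source systems with peak-age violation guarantees," arXiv:2308.05445.

[6] A. Srivastava, A. Sinha, and K. Jagannathan, "On minimizing the maximum age-of-information for wireless erasure channels," arXiv:1904.00647.

[7] T.-C. Yeh and Y.-P. Hsu, "Optimizing the trade-off between throughput and PAoI outage exponents," arXiv:2501.13431.

[8] C. Li *et al.*, "On scheduling with AoI violation tolerance," *Proc. IEEE INFOCOM*, 2021.

[9] H. Pan, C. Chen, S. Zhou, K. Chen, and T.-T. Chan, "A persistence-aware framework for age violation control in wireless status update systems," arXiv:2605.13002.

[10] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," *Proc. HICSS*, 1989.

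[11] A. Kawamura, "Proof of the density threshold conjecture for pinwheel scheduling," *Proc. ACM STOC*, 2024.

[12] L. Gąsieniec *et al.*, "Bamboo garden trimming problem," *Proc. SOFSEM*, 2017.

[13] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, 2001.

[14] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[15] B. McMillan, "Two inequalities implied by unique decipherability," *IRE Trans. Inf. Theory*, vol. 2, no. 4, 1956.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Cramér's theorem [16, Theorem 2.2.3] gives, for $y<y'$,
$$\liminf_{m\to\infty}\frac1m\ln\Pr(V_1+\cdots+V_m>my)\ge-\sup_{\theta\ge0}\{\theta y'-\Lambda(\theta)\}.$$
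Take $R_V(\sigma)<v'<v$, $y'=1/v'$, and $1/v<y<y'$. By the definition of $R_V$, the supremum is at most $\sigma/v'$. Letting $v'\uparrow v$ proves the bound. The statement for $\sigma=0$ is the law of large numbers. ∎

*Theorem 1.* Stochastic domination implies the stated moment bounds with $\lambda_i=\Lambda_{Y_i}$. It therefore suffices to prove the general form.

Suppose that the inequality fails at $\sigma$, and let $I$ be the set of sources whose term is positive. We can choose $v_i,\theta_i>0$ for $i\in I$, and $\kappa>0$, such that
$$v:=\sum_{i\in I}v_i>R_V(\sigma),\qquad\theta_i-v_i\lambda_i(\theta_i)\ge\sigma+\kappa .$$

Let $\mathcal B$ be the event that the first $m_0$ transmissions include every source and all start by time $t_0$. Fix $m_0$ and $t_0$ so that $\Pr(\mathcal B)>0$. Put $k_i=\lceil v_it\rceil$. By (2), iterated conditioning, and Markov's inequality,
$$\Pr\big(U_i(k_i+1)-U_i(1)>t-t_0\big)\le e^{k_i\lambda_i(\theta_i)-\theta_i(t-t_0)}=O\big(e^{-(\sigma+\kappa)t}\big). \tag{12}$$

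Let $m=\lfloor vt\rfloor$. If $\mathcal B$ occurs and $V_{m_0+1}+\cdots+V_m>t$, then at most $m$ transmissions start by time $t$. Since $\sum_{i\in I}(k_i+1)>m$, the event in (12) then occurs for some $i\in I$. By independence and Lemma 1, this has probability at least $\Pr(\mathcal B)e^{-\sigma t-o(t)}$. This contradicts (12) as $t\to\infty$. ∎

## Appendix B: Proof of Lemma 2

A nonnegative concave function satisfies $Q(cz)\le cQ(z)$ for $c\ge1$. Jensen's inequality and $\Pr(Z\ge1)=1/e$ give
$$\mu\le Q(1)\le e\mu. \tag{13}$$
Since $z_M=\zeta$, it follows that $J\le J_*$.

The points $z_l$ divide $[0,\infty)$ into $M$ cells of equal probability under $Z$. Telescoping over the cells, and using Jensen's inequality on the last one, gives
$$0\le\mu-\frac1M\sum_lQ(z_l)\le\frac{Q(\zeta+1)}M\le e(\zeta+1)\delta^2\mu\le\delta\mu$$
for small $\delta$. The bounds on $K$ follow.

There are at most $J_*^M$ possible vectors $(j_l)$. The number that is rounded to obtain $a_i(s)$ lies in $[b+W,\,2\Gamma+W]$. The ratio of these endpoints is at most $1+2/\delta+8n/(\gamma\delta)$. Hence each $a_i(s)$ takes $O(\ln(n+2))$ values, which bounds the number of groups.

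Next,
$$\sum_i\max_{s\in\mathcal S}\frac{(1-\sigma/s)^+}{\alpha_i(s)}\le R_V(\sigma)+\frac\gamma4 .$$
For $\sigma\ge s_0$, this holds because the $i$-th term is at most $R_{Y_i}(\sigma)$. For $\sigma<s_0$, the term is at most $1/\mu_i=R_{Y_i}(0)$, and we use the choice of $s_0$.

Since $1/a_i(s)\le1/\alpha_i(s)+1/\Gamma$ and $a_i(s)\ge W$, the left side of (5), divided by $\Delta$, is at most
$$R_V(\sigma)+\frac\gamma4+\frac n\Gamma+\frac{G_0MJ_*}{W}+\frac{G_0}\Delta .$$
The last two terms account for fictitious members and for rounding up. Each of the last three terms is at most $\gamma/4$ when $C_1$ and $C_2$ are large. ∎

## Appendix C: Proof of Lemma 3

*Step 1: a bounded Chernoff parameter.* We claim that for each $\xi\in[0,s_*]$ there is $\theta\in(0,\theta_*]$ with
$$\big(R_V(\xi)+\gamma\big)\Lambda(\theta)\le(1+3\delta)\theta-\xi. \tag{14}$$
Recall that $\theta/\Lambda(\theta)$ is nonincreasing. For $\theta>\theta_*$,
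$$\frac{\theta-\xi}{\Lambda(\theta)}\le\frac{(1+\delta)\theta_*-\xi}{\Lambda(\theta_*)} .$$
If $\bar\theta<\infty$, this follows from $(1+\delta)\theta_*=\bar\theta$. If $\bar\theta=\infty$, it follows from $\xi\le\delta\theta_*$. Therefore
$$R_V(\xi)\le\sup_{0<\theta\le\theta_*}\frac{(1+\delta)\theta-\xi}{\Lambda(\theta)} .$$
Choose $\theta$ that attains this supremum to within $\gamma$. Since $\gamma\Lambda(\theta)\le\delta\theta$, we obtain (14).

*Step 2: one frame.* Fix a group and $s\in\mathcal S$. Let $L\le\Delta(R_V(0)+\gamma)$ be the length of the list. Let $T\ge\Delta'$ be the duration of a frame, and let $N$ be the number of the group's entries sent in it. Put $c=\min\{\Delta,\,a(s)N/n'\}$.

For $m<L$, let $\xi_m$ be the smaller of $s$ and the level of entry $m+1$ of the list. Put $\xi_L=0$. If the frame sends exactly $m$ entries, then
$$s(\Delta-c)\le\Delta\xi_m,\qquad m\le\Delta\big(R_V(\xi_m)+\gamma\big). \tag{15}$$
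The first inequality holds because every entry of higher level than entry $m+1$ has been sent. The second follows from (5), applied just below that level, and the continuity of $R_V$. Both are immediate for $m=L$.

We now bound $\mathbb E\exp\{s(T-\Delta')+s(\Delta-c)\}$. The event that the list is finished before $\Delta'$ contributes at most $1$.

Otherwise, write $\Sigma_m$ for the total duration of the first $m$ entries. Then $\Sigma_{m-1}<\Delta'\le\Sigma_m=T$ for some $m\le L$. Take $\theta$ from (14) with $\xi=\xi_m$. On this event,
$$s(T-\Delta')\le\theta_*(\Sigma_m-\Delta')\le\theta_*(\Sigma_m-\Sigma_{m-1})+\theta(\Sigma_{m-1}-\Delta').$$
By (14) and (15), the event contributes at most
$$\exp\{\Lambda(\theta_*)+m\Lambda(\theta)-\theta\Delta'+\Delta\xi_m\}\le e^{\Lambda(\theta_*)} .$$
The expectation is thus at most $1+Le^{\Lambda(\theta_*)}$. Choose $C_1$ so large that
$$1+Le^{\Lambda(\theta_*)}\le e^{s_0\delta\Delta}. \tag{16}$$
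For $\delta\le1/5$ we have $T/(1+5\delta)\le T-\Delta'+(1-\delta)\Delta$. Hence
$$\mathbb E\exp\Big\{s\Big(\frac T{1+5\delta}-c\Big)\Big\}\le1. \tag{17}$$

*Step 3: one block.* By (17), the product of these exponentials over successive frames is a nonnegative supermartingale. Stop it when the sum of the values $c$ first reaches $a(s)/K$. This occurs almost surely, because (17) forces $\Pr(c>0)>0$.

At that time, the sum is at most $a(s)/K+\Delta$. The group has had at least $n'/K=B$ entries. At least $a(s)/K\ge\tau$ time has elapsed, since $T\ge c$. The block has therefore ended, and optional stopping gives (6) with $\Delta$ in place of $3\Delta$.

From the start of a transmission, the rest of its frame lasts at most $\Delta'$ plus the maximum of $L$ fresh copies of $V$. By (16), this contributes a factor of at most $e^{2s\Delta}$. After that frame, the current block ends no later than a new block would. This proves the conditional statement. ∎

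## Appendix D: Proof of Lemma 4

*The selection is possible.* At the start of a block, at most $hM=B$ members are booked for it. At most $h\sum_l(j_l-1)=n'-B$ are booked for later blocks. So there are enough unbooked members to complete the selection.

A member is unbooked exactly when it has never been served, or a slow block has occurred after the block of its last service. This gives the following property.

**(P)** If an unbooked member is selected, then so is every member whose last service was in an earlier block. Members never served count as last served in block $0$.

*Queues are nonempty.* It suffices to show that consecutive services of a source, in blocks $q'<q$, are at least $b$ apart. By Lemma 2, $\tau\ge\delta\min\{\mu,\Gamma\}$.

If the second service was booked, at least $b/(\delta\mu)+1$ whole blocks lie between the two. They last at least $b$, since either $\tau\ge\delta\mu$ or $\tau\ge\delta\Gamma\ge b$.

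If it was not booked, (P) shows that all $n'=KB$ members appear in blocks $q',\ldots,q$. At least $K-2$ whole blocks then lie between the two services. They last at least $(1-2\delta)a(s_0)\ge(1-2\delta)(1+3\delta)b\ge b$.

*Counting.* Number the blocks so that the source is served in block $0$, or has never been served, and is absent from blocks $1,\ldots,m$. If $m\le1$, take $w=\nu=0$.

Otherwise, divide blocks $2,\ldots,m$ into runs by cutting after each slow block. Let the runs have lengths $m_1,\ldots,m_\nu\ge1$. Call a member *new* in a block if this is its first appearance in blocks $1,\ldots,m$. Block $1$ has $B$ new members.

Consider a member of the $u$-th block of a run that is not new. By (P), it was booked, since otherwise our source would also have been selected. Its booking was made during the run or at the end of the block just before it. Hence its lane has $j_l\le u$. The block therefore has at least $h\,|\{l:j_l>u\}|$ new members.

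Summing over $u$, a run of length $t$ has at least $B\varphi(t)$ new members, where
$$\varphi(t)=\frac1M\sum_l\min\{j_l-1,t\}.$$
Our source is never among the new members, so
$$\sum_{p=1}^\nu\varphi(m_p)<K-1. \tag{18}$$

The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi(J-1)=K-1$. Thus every $m_p<J-1$. The chord from $0$ to $J-1$ and (18) give $\sum_pm_p<J-1$, so $m<J$. The chord from $1$ to $J-1$ gives
$$\varphi(m_p)\ge1+(m_p-1)(K-2)/J .$$
With $w=\sum_p(m_p-1)$, (18) implies (7). The $w$ blocks that do not end a run are not slow. The remaining blocks are the $\nu$ ends of runs and blocks $0$, $1$, and $m+1$. ∎

## Appendix E: Proof of Theorem 2

Fix a source, omit its index, and condition on $\mathcal F(k-1)$. By (2), it suffices to bound $X=D(k)-U(k-1)$. Let $H_0$ be the remaining duration of the current block, and let $H_1,H_2,\ldots$ be the later block durations. They are conditionally independent and satisfy (6). For $k=1$, put $H_0=0$.

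Below, $O(\delta)$ hides absolute constants, and $C_3$ depends only on $\delta$. By (4) and Lemma 2,
$$(j_l+1)\tau\le(1+5\delta)\big(Q(z_l)+4\delta\mu\big)+2(J_*+1)W. \tag{19}$$

*Case 1: $\eta\le z\le\zeta/\delta$ and $k\ge2$.* The source's lane $l$ is drawn at the end of the current block and is uniform. Therefore
$$\Pr\big(z_l>(1+\delta)z\big)\le e^{-(1+\delta)z}.$$
Applying (6) at $s_0$, and using $\tau\ge W/J_*$, gives
$$\Pr\big(H_q>(1+7\delta)\tau\text{ for some }q\le J\big)\le(J_*+1)\,e^{-s_0(\delta W/J_*-3\Delta)}.$$
Choose $C_2$ so that this is at most $e^{-z}-e^{-(1+\delta)z}$ throughout $[\eta,\zeta/\delta]$.

With probability at least $1-e^{-z}$, neither event occurs. The booking is then not canceled, and $X\le(1+7\delta)(j_l+1)\tau$. Concavity and (13) give $Q(z_l)\le(1+\delta)Q(z)$ and $\mu\le Q(z)/\eta$. By (19),
$$X\le\big(1+O(\delta)/\eta\big)Q(z)+C_3W. \tag{20}$$

*Case 2: $z\ge\zeta/\delta$.* Fix $s\in\mathcal S$, to be chosen below. By (6) and a union bound, every $I\subseteq\{0,\ldots,J\}$ satisfies
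$$\sum_{q\in I}H_q\le(1+5\delta)\Big(\frac{|I|\,a(s)}K+\frac zs+4(J+1)\Delta\Big),$$
except with probability $2^{J+1}e^{-z-s(J+1)\Delta}$. By (16), this probability is at most $e^{-z}$.

Apply the bound to the at most $\nu+3$ further blocks of Lemma 4. By (7), the other $w$ blocks last at most
$$(1+7\delta)w\tau\le(1+O(\delta))(1-\nu/K)J\tau .$$
Use (4), (19) with $l=M$, and $\mu\le Q(\zeta)$. We obtain
$$X\le(1+O(\delta))\Big(\max\{Q(\zeta),\alpha(s)\}+\frac zs\Big)+C_3W. \tag{21}$$

It remains to choose $s$. Let $\beta$ be the slope of a supporting line of $Q$ at $z$, so that
$$Q(y)\le Q(z)+\beta(y-z)\qquad\text{for all }y\ge0. \tag{22}$$
In particular, $\beta z\le Q(z)$.

We also have $\beta\ge1/((1+\delta)s_*)$. If $\bar\theta=\infty$, this holds because $\delta z$ was added to $Q$. If $\bar\theta<\infty$, then (1) gives $R_Y(\bar\theta)=0$. Thus $Y$ has no exponential moment beyond $\bar\theta$, and (22) forces $\beta\ge1/\bar\theta$.

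Let $s$ be the largest grid point with $s\beta\le1/(1+\delta)$, or $s_0$ if there is none. In all cases, $1/s\le(1+\delta)^2\beta$. If $s=s_0$, then $\alpha(s)=\mu\le Q(\zeta)$. If $s>s_0$, then (22) gives
$$\alpha(s)\le Q(z)-\beta z+\frac1s\ln\frac1{1-s\beta}\le Q(z)-\beta z+\frac\zeta s .$$
Also, $Q(\zeta)\le Q(z)-\beta z+\beta\zeta$ by (22). Since $\zeta\le\delta z$,
$$\max\{Q(\zeta),\alpha(s)\}+\frac zs\le Q(z)-\beta z+(1+\delta)^3\beta z\le(1+\delta)^3Q(z).$$
Hence (21) implies (20) in this case as well.

Finally, take $\delta$ to be at most a small absolute constant times $\eta^2$, and recall that $W=C_1C_2G_0$. Then (2) and (20) give (8). The term $\eta z$ arises only from the modification of $Q$ made when $\bar\theta=\infty$. ∎

## Appendix F: Proof of Theorem 3

*Preliminaries.* In a completed step, the concave function $\theta-\sigma_g-v_g\Lambda(\theta)$ is positive somewhere. By (9), it is negative near $\bar\theta$. Its largest root therefore exists, is simple, and depends continuously on the data.

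In particular, $v_g\Lambda'(\theta_g)>1$. Put $t_g=\theta_g-\Lambda(\theta_g)/\Lambda'(\theta_g)$. Convexity gives $\Lambda(\theta)\ge\Lambda'(\theta_g)(\theta-t_g)$, and so
$$t_g>\sigma_g,\qquad R_V(t_g)=\ell_g(t_g)=1/\Lambda'(\theta_g). \tag{23}$$

*Part (a).* Let $g\ge2$ and $\theta\ge\theta_{g-1}$. The line $(\theta-\sigma)/\Lambda(\theta)$ is at most $\ell_{g-1}$ at $\sigma_{g-1}$ and is no steeper than $\ell_{g-1}$. At $\sigma_g$ it is therefore below $v_g$. Hence $\theta_g<\theta_{g-1}$.

It follows that $u_g=\ell_g-\ell_{g-1}$ is a decreasing affine function with $u_g(\sigma_g)=r_g$. Let $s_g>\sigma_g$ be its zero. Then $s_1=\theta_1$. For $g\ge2$, $s_g$ is the horizontal intercept of the chord of $\Lambda$ through $\theta_g$ and $\theta_{g-1}$. Convexity of $\Lambda$ gives $s_1\ge s_2\ge\cdots$. At each $\sigma$, the positive $u_g$ thus form an initial segment, and their sum telescopes:
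$$\sum_gu_g(\sigma)^+\le\max_g\ell_g(\sigma)^+\le R_V(\sigma).$$

Give group $g$ the affine target $Q_g(z)=nx_g+(z-nE_g)/s_g$. Here $Q_g(0)=nx_g(1-\sigma_g/s_g)\ge b$ for large $n$. We have $\Lambda_{Y_g}(\theta)\ge\theta Q_g(0)$, and $\Lambda_{Y_g}(\theta)=\infty$ for $\theta\ge s_g$. Hence $n_gR_{Y_g}\le u_g^+$, and (1) holds.

By continuity, the test still accepts when all $x_g$ are multiplied by a common factor slightly below one. Apply the construction to those thresholds. Theorem 2 with small $\eta$ then gives (10), taking $z=nE_g$, or $z=\sqrt n$ if $E_g=0$.

*Part (b).* For large $n$, the test also rejects with $r_g$ replaced by $n_g/(nx_g)$. Use these values, and suppose that the $s_g$ exist. By Theorem 1, the convex functions
$$w_g(\sigma)=\frac{n_g(s_g-\sigma)^+}{n(s_gx_g-E_g)}$$
sum to at most $R_V$. They also satisfy $w_g(\sigma_g)=r_g$.

We claim that $w_1+\cdots+w_g\ge\ell_g$ on $[0,\sigma_g]$ after each completed step. The difference of the two sides is convex. It is nonnegative at $\sigma_g$ by induction, and nonpositive at $t_g>\sigma_g$ by (23). This proves the claim. At the rejecting step it gives $v_g\le R_V(\sigma_g)$, a contradiction.

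*Part (c).* The case $E_2=0$ is covered by (d), so assume $E_2>0$. Suppose that a policy achieves (10).

Measure time in units of $n$, and divide it into slots of length $\omega$. Give each slot its own i.i.d. sequence, which supplies the durations of the transmissions starting in that slot. This does not change the law of the system.

To *slow a slot at rate $\sigma$*, condition on the event that the first $\lceil n\omega(R_V(\sigma)+\omega)\rceil$ terms of its sequence together exceed the length of the slot. At most that many transmissions then start in it. By Lemma 1, the event has probability at least $e^{-n\omega\sigma-o(n)}$. We call $\omega\sigma$ the *cost* of the slot.

**Claim.** Slow all slots in $[0,T]$, possibly at different rates. Suppose that the slots meeting any interval of length $x_g+\omega$ have total cost below $E_g$. Then, with probability tending to one, every source of group $g$ starts a transmission in every interval $(t,t+x_g]\subseteq[0,T)$.

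To prove the claim, consider the event that $U_i(k-1)$ lies in a given slot and that the next start of source $i$ is more than $x_g$ later. By (2) and (10), its original probability is at most $e^{-nE_g}$. This remains true given the sequences of all earlier slots, because they add to $\mathcal F_i(k-1)$ only terms that are never used.

The event does not depend on slots that begin more than $x_g+\omega$ after the given slot begins. Dividing by the probabilities of the conditioning events in between leaves an exponentially small bound. Only $O(n)$ transmissions start before $T$, so a union bound over $i$, $k$, and the slots proves the claim.

Slowing every slot at a rate just below $\sigma_1$ and counting transmissions shows that $r_1\le R_V(\sigma_1)$. So the test cannot reject at step 1. Suppose that it completes this step, and define $y\in(0,x_1]$ by
$$\sigma_2y+t_1(x_1-y)=E_1 .$$
Since $\ell_1$ is affine and $x_1\ell_1(\sigma_1)=\rho_1$, (23) gives
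$$\rho_1-(x_1-y)R_V(t_1)=y\,\ell_1(\sigma_2). \tag{24}$$

Fix $0\le\sigma<\sigma_2$. Let $\tilde P$ be the law obtained by slowing all of $[0,T]$ at rate $\sigma$. For a slot boundary $t\in[y,T]$, let $P_t$ use rate $\sigma$ before $t$, and rate $t_1$ on the slots that meet $[t,t+x_1-y]$. For small $\omega$, the claim applies to group 2 under $\tilde P$ and to group 1 under $P_t$.

Under $P_t$, with probability tending to one, group 1 has at least $n_1$ starts in $(t-y,\,t-y+x_1]$. At most $n((x_1-y)R_V(t_1)+O(\omega))$ of them occur at or after $t$. By (24), it has at least $n(y\ell_1(\sigma_2)-O(\omega))$ starts in $(t-y,t)$. This last event has the same probability under $\tilde P$, because the two laws agree before $t$.

There are at least $T/(y+\omega)-1$ disjoint intervals of this form in $[0,T]$. Under $\tilde P$, group 2 also has at least $n_2(T/x_2-1)$ starts with probability tending to one. The total number of starts is at most $nT(R_V(\sigma)+\omega)+O(1)$.

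Let $n\to\infty$, $T\to\infty$, $\omega\to0$, and $\sigma\uparrow\sigma_2$, in this order. We obtain $\ell_1(\sigma_2)+r_2\le R_V(\sigma_2)$. The test therefore does not reject.

*Part (d).* Use the same slots. First slow only the slots meeting $[0,x_1]$, at a rate just below $\sigma_1$. For small $\omega$ their total cost is below $E_1$. The unconditional bound for $k=1$ then gives $r_1\le R_V(\sigma_1)$.

Now repeat the argument of (c) with $\sigma=0$, and with $y$ slightly larger than $x_1-E_1/t_1$. The total cost of all slots under $P_t$ is below $E_1$. Hence the claim for group 1 needs only the unconditional bounds.

By Lemma 1, $\tilde P$ conditions on an event whose probability tends to one. Thus each source of a group $g\ge2$ has at least $T/x_g-1$ starts before $T$, with $\tilde P$-probability tending to one.

Count starts in expectation, take the same limits, and let $y$ decrease to $x_1-E_1/t_1$. This gives
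$$\ell_1(0)+r_2+\cdots+r_G\le R_V(0).$$
Here $v_g=\ell_1(0)+r_2+\cdots+r_g$ for $g\ge2$, so the test does not reject. ∎

## Appendix G: Proof of Corollary 1

Take any $c_g>R_V(\sigma_g)$. If $E_g>0$, choose $\sigma<\sigma_g$ with $c_g>R_V(\sigma)$. If $E_g=0$, take $\sigma=0$.

Suppose that at least $nc_gx_g$ transmissions separate updates $k-1$ and $k$ of a source in group $g$. The order is independent of the durations. By Lemma 1, given such an order, the peak exceeds $nx_g$ with probability at least $e^{-n\sigma x_g-o(n)}$, and with probability tending to one if $\sigma=0$. Such a separation must therefore have probability $o(1)$ for each fixed $k$.

For fixed $T$, the source consequently appears at least $T/(c_gx_g)-2$ times among the first $Tn$ transmissions, with probability tending to one. Take expectations and sum over the sources. Letting $n\to\infty$, $T\to\infty$, and $c_g\downarrow R_V(\sigma_g)$ gives (11).

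For the second statement, fix $\kappa\in(0,1)$. By (9), we can successively choose $0<\sigma_G<\cdots<\sigma_1<\bar\theta$ such that
$$\sigma_{g-1}/\Lambda(\sigma_{g-1})<\kappa R_V(\sigma_g).$$
Put $r_g=(1-\kappa)R_V(\sigma_g)$. Since $\theta_{g-1}>\sigma_{g-1}$,
$$\ell_{g-1}(\sigma_g)\le\theta_{g-1}/\Lambda(\theta_{g-1})<\kappa R_V(\sigma_g).$$
Every step of the test is therefore completed, while the sum in (11) equals $(1-\kappa)G$. ∎
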